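# CONNECTED SETS OF LAGRANGE MULTIPLIERS AND SUBGRADIENTS OF OPTIMAL VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

In a finite-dimensional program with locally Lipschitzian data, the multiplier set in Rockafellar's rule can be nonconvex and even disconnected. It is shown that at a calm local solution one connected component is distinguished, and that a Brouwer degree identifies it when the multiplier set is compact. If the problem is tame and the optimal value function is locally Lipschitzian, these components alone generate its subgradients. If the optimal solution set is also connected, the subgradient set is the convex hull of a connected set of multipliers. For tame problems with a unique solution and no nonzero singular multiplier, this leads to a complete description of the possible pairs of multiplier set and subgradient set. For tame problems with a unique solution, a connectedness theorem is also proved without Lipschitz continuity of the optimal value, provided the abstract constraint set is convex or the singular subgradient cone is pointed.

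*Key words:* Lagrange Multipliers, Optimal Value Functions, Connectedness, Topological Degree, Complementarity Constraints.

## 1. Introduction

Let $w=(u,v)\in\mathbb R^m\times\mathbb R^d=\mathbb R^k$, $k\ge1$, be a parameter vector, and let $p(w)$ be the optimal value in

$$(\mathrm P_w)\qquad\begin{array}{l}\text{minimize } f_0(v,x)\text{ over }x\in\mathbb R^n\text{ subject to }(v,x)\in D,\\ f_i(v,x)+u_i\le0\ \ (1\le i\le s),\qquad f_i(v,x)+u_i=0\ \ (s<i\le m).\end{array}$$

The set $D$ is closed, and the functions $f_i$ are locally Lipschitzian on an open set containing it. Rockafellar [17] associated with each feasible $x$ a set $K(w,x)$ of multiplier vectors and a cone $K_0(w,x)$ of singular ones. Suppose the problem is tame (a weak boundedness condition) and has a unique optimal solution $x$, with $K_0(w,x)=\{0\}$. He proved that $p$ is then Lipschitzian near $w$ and that its Clarke subgradient set satisfies

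$$\partial p(w)=\operatorname{co}\,[K(w,x)\cap\partial p(w)].\tag{1.1}$$

For smooth, convex or subdifferentially regular problems, $K(w,x)$ is convex, so every subgradient is a multiplier [17, Corollary 7 of Theorem 2].

Our question is how $\partial p(w)$ can be situated relative to $K(w,x)$ in the remaining cases. With a single constraint, for instance, can one have $K(w,x)=\{-1,1\}$ and $\partial p(w)=[-1,1]$? Formula (1.1) permits this. It really occurs if multipliers are defined by limiting subgradients, as one sees by minimizing $-|x|$ subject to $x+u=0$.

For the multipliers of [17] it cannot occur, although $K(w,x)$ can be any nonempty compact set of real numbers. Under the hypotheses of (1.1), we show that $\partial p(w)$ is the convex hull of a *connected* compact subset of $K(w,x)$, and that this is the only relation between the two sets (Section 4). The subset lies in a component that is singled out by a degree formula (Section 3). The other components can be discarded in estimating subgradients and directional derivatives of $p$.

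The estimates of [17] and of Gauvin and Dubeau [8] have since been sharpened in several ways. Limiting subgradients give smaller multiplier sets [14, 18]. For complementarity constraints these are the M-stationary multipliers used by Lucet and Ye [12] and by Guo, Lin, Ye and Zhang [9]. Ye and Zhang [20] add a sign test on nearby constraint violations, and Bai and Ye [1] localize the estimates to a direction. These refinements test each multiplier separately. Ours depends on the position of a multiplier within the whole set, and we know of no earlier result of that kind. In a piecewise linear example (Section 7) it gives $\partial p(w)$ exactly by removing a multiplier that passes both the limiting test and the sign test.

A criterion for Lipschitz continuity results as well. For smooth equality constraints, nonemptiness and boundedness of the multiplier set are tied to a constraint qualification by Gauvin [7] and by Nguyen, Strodiot and Mifflin [15]. For general tame problems, we show that calmness and boundedness of the distinguished component at each optimal solution make $p$ Lipschitzian, even if singular multipliers are present. Non-Lipschitzian value functions are treated in Section 5.

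Some of the ingredients have precedents. Brouwer's theorem has long been used to prove that multipliers exist; see Halkin [10], and Ioffe [11] for a related nonsmooth rule. Our use of calmness is its equivalence with exact penalization [3, 4]. Malý [13] proved a different connectedness theorem, for gradients of differentiable functions. Prescribed connected sets have been realized as sets of limits of derivatives in [2, 5], and our converse construction borrows that idea.

## 2. Multipliers and descent fields

We write $\partial$, $\hat\partial$ and $\partial_L$ for the Clarke, Fréchet and limiting subgradient sets [4, 18], and $\delta_D$ for the indicator of $D$. For feasible $x$, consider the conditions on $\eta=(y,z)\in\mathbb R^m\times\mathbb R^d$:

$$y_i\ge0,\qquad y_i[f_i(v,x)+u_i]=0\qquad(1\le i\le s),\tag{2.1}$$

$$(z,0)\in\partial\Big[\eta_0f_0+\sum_{i=1}^m y_if_i+\delta_D\Big](v,x).\tag{2.2}$$

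They define $K(w,x)$ when $\eta_0=1$ and $K_0(w,x)$ when $\eta_0=0$. We call $\eta\in K(w,x)$ a *strong* multiplier if (2.2) holds with $\hat\partial$, and a *limiting* multiplier if it holds with $\partial_L$.

Slack variables simplify the notation. On $S=D\times\mathbb R^s_+$, with points $\xi=(v',x',r)$, put $f(\xi)=f_0(v',x')$ and

$$G(\xi)=(-f_1-r_1,\dots,-f_s-r_s,\,-f_{s+1},\dots,-f_m,\,v'),$$

the $f_i$ being evaluated at $(v',x')$. A feasible solution $x$ to $(\mathrm P_w)$ corresponds to a point of $S$, always denoted by $\bar\xi$, with $G(\bar\xi)=w$. We have $f\ge p\circ G$ on $S$, and we call $\xi\in S$ *optimal* when equality holds there.

The problem is *calm* at a locally optimal solution $x$ if for some $\kappa$

$$f(\xi)+\kappa|G(\xi)-w|\ge f(\bar\xi)\quad\text{for all }\xi\in S\text{ near }\bar\xi.\tag{2.3}$$

It is *tame* if, for some $\alpha>p(w)$, optimal solutions to $(\mathrm P_{w'})$ can be chosen in a fixed bounded set for all $w'$ near $w$ with $p(w')<\alpha$. These are equivalent forms of the definitions in [17]. Let $X$ be the set of optimal solutions to $(\mathrm P_w)$. We use the following results of that paper.

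**(a)** The sets $K(w,x)$ and $K_0(w,x)$ are closed. The latter contains all limits of sequences $\lambda_j\eta^j$ with $\lambda_j\downarrow0$ and $\eta^j\in K(w,x)$ [17, Proposition 7].

**(b)** If $x$ is locally optimal and $K_0(w,x)=\{0\}$, the problem is calm at $x$ and $K(w,x)$ is compact [17, Theorem 1].

**(c)** If $(\mathrm P_w)$ is tame, then $X\ne\emptyset$, $p$ is finite and lower semicontinuous at $w$, and its epigraph is locally closed at $(w,p(w))$. Whenever $w^j\to w$ and $p(w^j)\to p(w)$, there are, along a subsequence, optimal points $\xi^j$ with $G(\xi^j)=w^j$ that converge to the point $\bar\xi$ of some $x\in X$ [17, Propositions 8 and 10].

Fix a feasible $x$, and let $T$ be the Clarke tangent cone to $S$ at $\bar\xi$. This closed convex cone consists of the $h$ with $\operatorname{dist}(\xi+th,S)/t\to0$ as $\xi\to\bar\xi$ in $S$ and $t\downarrow0$. With $L=\eta_0f-\eta\cdot G$, define

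$$\ell(\eta_0,\eta;h)=\limsup_{S\ni\xi\to\bar\xi,\ t\downarrow0}\frac{L(\xi+th)-L(\xi)}{t}\qquad(h\in T).$$

**Proposition 1.** *The function $\ell$ is finite and continuous, and it is sublinear in $h$. If $\eta\notin K(w,x)$, then $\ell(1,\eta;h)<0$ for some $h\in T$. If $\eta\notin K_0(w,x)$, then $\ell(0,\eta;h)<0$ for some $h\in T$.*

**Proof.** Finiteness and continuity follow from the Lipschitz continuity of $f$ and $G$. For subadditivity, split the increment along $h_1+h_2$ at $\xi+th_1$, which is within $o(t)$ of a point of $S$.

We have $L=\varphi(v',x')+\sum_{i\le s}y_ir_i$, where $\varphi=\eta_0f_0+\sum y_if_i-z\cdot v'$. If (2.1) fails, take $h$ to increase a slack with $y_i<0$ or to decrease a positive slack with $y_i>0$.

If (2.2) fails, the subderivative of $\varphi+\delta_D$ at $(v,x)$ is less than some $-c<0$ in some direction $g$ [17, (2.4)–(2.5)]. Thus for every $\epsilon>0$, all $q\in D$ near $(v,x)$ and all small $t$, there is $g'$ with $|g'-g|\le\epsilon$, $q+tg'\in D$ and $\varphi(q+tg')\le\varphi(q)-ct$. Hence $h=(g,0)\in T$ and $\ell(\eta_0,\eta;h)\le-c$. ∎

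A *descent field* on a compact set $B\subset\mathbb R^k$ is a continuous mapping $h:B\to T$ with $\ell(1,\eta;h(\eta))<0$ throughout. By Proposition 1 and a partition of unity, one exists whenever $B$ misses $K(w,x)$.

For a bounded open set $\Omega$ and a nonvanishing continuous vector field $V$ on its boundary $\operatorname{bd}\Omega$, let $\deg(V,\Omega)$ be the Brouwer degree at $0$ of any continuous extension [6]. It is invariant under nonvanishing homotopies. For $V(\eta)=\eta-\eta'$ it equals $1_\Omega(\eta')$, which is $1$ if $\eta'\in\Omega$ and $0$ otherwise.

## 3. The principal component

Let $Q\subset\mathbb R^k$ be a nonempty compact convex set with support function $\sigma$. Call $(\xi',\eta')\in S\times Q$ an *$(\epsilon,\rho)$-pair* if

$$f(\xi)-f(\xi')+\sigma(G(\xi')-G(\xi))\ge-\epsilon|\xi-\xi'|\quad\text{for }\xi\in S,\ |\xi-\xi'|\le\rho,\tag{3.1}$$

$$f(\xi)-f(\xi')+\eta'\cdot(G(\xi')-G(\xi))\ge-\epsilon|\xi-\xi'|\quad\text{for }\xi\in S\text{ near enough to }\xi'.\tag{3.2}$$

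Condition (3.2) is approximate stationarity on a neighborhood of unspecified size. Condition (3.1) is approximate calmness on a neighborhood of prescribed size.

Let $Y_Q(x)$ be the set of $\eta$ with the following property: for every $\epsilon>0$ there are $\rho>0$ and a sequence of $(\epsilon,\rho)$-pairs $(\xi^j,\eta^j)$ with $\xi^j\to\bar\xi$ and $|\eta^j-\eta|\le\epsilon$. This is a subset of $Q$, and it increases with $Q$.

**Theorem 1.** *Let $x$ be a locally optimal solution at which $(\mathrm P_w)$ is calm. The union of the sets $Y_Q(x)$ is nonempty and lies in one connected component $K^*(w,x)$ of $K(w,x)$. This component has the following properties.*

(i) *Let $\Omega$ be a bounded open set whose boundary misses $K(w,x)$, and let $h$ be any descent field on $\operatorname{bd}\Omega$. For all small $t>0$ the following degree is defined, and*

$$\deg\big(G(\bar\xi+th(\cdot))-w,\ \Omega\big)=\begin{cases}1&\text{if }K^*(w,x)\subset\Omega,\\0&\text{otherwise.}\end{cases}\tag{3.3}$$

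(ii) *Every strong multiplier belongs to $K^*(w,x)$.*

(iii) *If $K^*(w,x)$ is bounded, there is $R$ such that*

$$p(w')\le f(\xi)+R|G(\xi)-w'|\quad\text{for all }(\xi,w')\in S\times\mathbb R^k\text{ near }(\bar\xi,w).\tag{3.4}$$

We call $K^*(w,x)$ the *principal component*. When $K(w,x)$ is compact, (3.3) determines it from the data near $x$, without solving any perturbed problem. When a strong multiplier is known, (ii) identifies it at once. The proofs of Theorem 1 and of the next three theorems are given in Section 6.

## 4. Connectedness and subgradient estimates

**Theorem 2.** *Suppose $(\mathrm P_w)$ is tame.*

(i) *If at every $x\in X$ the problem is calm and $K^*(w,x)$ is bounded, then $p$ is Lipschitzian near $w$.*

(ii) *If $p$ is Lipschitzian near $w$, the problem is calm at every $x\in X$, and there are nonempty compact connected sets $C(x)\subset K^*(w,x)\cap\partial p(w)$ such that*

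$$\partial_Lp(w)\subset\bigcup_{x\in X}C(x),\qquad \partial p(w)=\operatorname{co}\bigcup_{x\in X}C(x).\tag{4.1}$$

*Moreover, $\bigcup_{x\in X'}C(x)$ is connected for every connected set $X'\subset X$.*

**Corollary 1.** *Suppose $(\mathrm P_w)$ is tame, $p$ is Lipschitzian near $w$, and $X$ is connected. Then every element of $\partial p(w)$ is a convex combination of at most $k$ multipliers at optimal solutions. If $k=1$, it is itself such a multiplier.*

**Proof.** For a connected subset of $\mathbb R^k$, the Fenchel–Bunt theorem allows $k$ points in place of Carathéodory's $k+1$ [18, Theorem 2.29]. ∎

**Corollary 2.** *Suppose $(\mathrm P_w)$ is tame, $X=\{x\}$, and the problem is calm at $x$. If $K(w,x)$ is totally disconnected, or some strong multiplier is isolated in it, then $p$ is strictly differentiable at $w$.*

**Proof.** The component $K^*(w,x)$ is a single point. By Theorem 2, $p$ is Lipschitzian near $w$ and $\partial p(w)$ is a singleton. This is equivalent to strict differentiability [4, Proposition 2.2.4]. ∎

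**Remark.** By (b), the hypothesis of Theorem 2(i) holds when $K_0(w,x)=\{0\}$ on $X$. It is strictly weaker. Take $D=\mathbb R^2$, $d=0$ and one equality constraint, with

$$f_0=x_1^++x_1^2,\qquad f_1=(x_2-x_1^+)^+-(-x_2-x_1^+)^+.$$

At $u=0$ the problem is tame, and it is calm at its unique solution $0$. One has

$$\partial(f_0+yf_1)(0)=\operatorname{co}\{(0,y),(1,0),(1\pm y,y)\},$$

so $K(0,0)=\{0\}$. But $f_1$ vanishes on an open cone, so every real number is a singular multiplier, even in the limiting sense.

The next result answers the question of Section 1.

**Theorem 3.** *Fix $m,s,d$. For sets $M,P\subset\mathbb R^k$ the following are equivalent.*

(i) *There is a tame problem $(\mathrm P_w)$ with a unique optimal solution $x$ such that $K_0(w,x)=\{0\}$, $K(w,x)=M$ and $\partial p(w)=P$.*

(ii) *$M$ is a compact subset of $\mathbb R^s_+\times\mathbb R^{m-s}\times\mathbb R^d$ whose sections $\{z\mid(y,z)\in M\}$ are convex, and $P=\operatorname{co}C$ for some nonempty compact connected set $C\subset M$.*

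*The problem in* (i) *can be chosen with $n=m+1$, with $D$ the whole space, and with every element of $M$ a limiting multiplier.*

By the last assertion, limiting subgradients may fail to remove any of the superfluous components. The data we construct oscillate near the solution, and we do not determine which pairs arise from semialgebraic data.

## 5. Singular multipliers

When $p$ is not Lipschitzian, ordinary and singular multipliers have to be considered together. Let $\Lambda$ be the set of unit vectors in $\mathbb R^{k+1}$ that are positive multiples either of $(\eta,-1)$ with $\eta\in K(w,x)$ or of $(\eta,0)$ with $\eta\in K_0(w,x)$. It is compact by (a).

Let $E$ be the epigraph of $p$ and $\bar e=(w,p(w))$. The limiting normals to $E$ at $\bar e$ are the limits of proximal normals at points of $E$ tending to $\bar e$. Their closed convex hull is the Clarke normal cone $N$, and

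$$\partial p(w)=\{\eta\mid(\eta,-1)\in N\},\qquad\partial^0p(w)=\{\eta\mid(\eta,0)\in N\}.$$

**Theorem 4.** *Suppose $(\mathrm P_w)$ is tame and $X=\{x\}$. Assume that $D$ is convex or that $\partial^0p(w)$ is pointed. Then all unit limiting normals to $E$ at $\bar e$ lie in one connected component of $\Lambda$.*

In particular, no constraint qualification is needed when $D$ is the whole space.

**Corollary 3.** *Assume the hypotheses of Theorem 4.*

(i) *If $k=1$, then $\partial p(w)\subset K(w,x)$ and $\partial^0p(w)\subset K_0(w,x)$.*

(ii) *If $K(w,x)$ is bounded and $\partial p(w)\ne\emptyset$, then $p$ is Lipschitzian near $w$.*

**Proof.** For $k=1$ the component is a closed arc or a point in a semicircle. The cone it generates is closed and convex, and therefore contains $N$.

In (ii), the parts of $\Lambda$ coming from $K$ and $K_0$ are disjoint compact sets. Since $\partial p(w)\neq\emptyset$, the component lies in the first. Hence $\partial^0p(w)=\{0\}$, which gives Lipschitz continuity [17, Proposition 3]. ∎

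**Remark.** Theorem 4 fails if both alternatives are dropped. Minimize $-x_1$ subject to $x_2+u=0$ on $D=\{x\mid x_1\ge0,\ |x_2|=x_1^2\}$. Then $p(u)=-|u|^{1/2}$, $K(0,0)=\emptyset$ and $K_0(0,0)=\mathbb R$. Both points of $\Lambda=\{(\pm1,0)\}$ are limiting normals.

## 6. Proofs of the theorems

The main step is a degree calculation. At an $(\epsilon,\rho)$-pair, condition (3.2) determines the degree for very short steps. Condition (3.1) preserves it up to steps of a fixed length, at which different pairs can be compared.

**Proposition 2.** *Let $x$ be feasible and $Y_Q(x)\ne\emptyset$. Then $Y_Q(x)$ lies in one component of $K(w,x)\cap Q$. If $\eta^*\in Y_Q(x)$, and $\Omega$ and $h$ are as in Theorem 1(i), the degree in (3.3) is defined and equals $1_\Omega(\eta^*)$ for all small $t$.*

**Proof.** Let $B$ be a compact set missing $K(w,x)\cap Q$. For each $\eta\in B$ there is $(h,a)\in T\times\mathbb R^k$ with

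$$\ell(1,\eta;h)+\sigma(a)-\eta\cdot a<0.\tag{6.1}$$

Indeed, if $\eta\notin K(w,x)$, use Proposition 1 and take $a=0$. If $\eta\notin Q$, separate it from $Q$ and take $h=0$. The left side of (6.1) is continuous, and convex in $(h,a)$. A partition of unity therefore gives continuous $h(\eta)$ and $a(\eta)$ on $B$ for which it is at most some $-3c<0$. Define

$$V(\xi,t,\eta)=\frac{G(\xi+th(\eta))-G(\xi)}t+a(\eta),\qquad W(\xi,t,\eta)=\frac{f(\xi+th(\eta))-f(\xi)}t+\sigma(a(\eta)).$$

For $\xi$ near $\bar\xi$ and small $t$, these functions of $\eta$ are uniformly bounded and equicontinuous.

Let $\lambda$ be a Lipschitz constant for $f$ and $G$ near $\bar\xi$. Let $H=1+\max_B|h|$, and let $R>0$ bound the norms of the elements of $Q\cup B$. Take any $\epsilon\in(0,1]$ with $\epsilon(H+\lambda+\lambda R)\le c$. By compactness of $B$, there is $t_0>0$ such that

$$W-\eta\cdot V\le-2c,\qquad\operatorname{dist}(\xi+th(\eta),S)\le\epsilon t\tag{6.2}$$

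for all $\eta\in B$, $t\in(0,t_0]$ and $\xi\in S$ near $\bar\xi$.

Let $\eta^*\in Y_Q(x)$. Take $(\epsilon,\rho)$-pairs $(\xi^j,\eta^j)$ as in the definition, with $j$ large, and put $t_1=\min\{t_0,\rho/H\}$. For $t\le t_1$, apply (3.1) to a point of $S$ nearest to $\xi^j+th(\eta)$. That point is within $Ht$ of $\xi^j$, so the choice of $\epsilon$ gives

$$W-\sigma(a)+\sigma(a-V)\ge-c\quad\text{at }(\xi^j,t,\eta).$$

By sublinearity, $W+\sigma(-V)\ge-c$. With (6.2) this yields $\eta\cdot V+\sigma(-V)\ge c$, and hence

$$|V(\xi^j,t,\eta)|\ge c/(2R)\qquad(\eta\in B,\ 0<t\le t_1).\tag{6.3}$$

For fixed $j$ and sufficiently small $t$, we can apply (3.2) in the same way. Since $\eta^j\cdot a\le\sigma(a)$, we get $W-\eta^j\cdot V\ge-c$, and hence

$$(\eta-\eta^j)\cdot V(\xi^j,t,\eta)\ge c\qquad(\eta\in B).\tag{6.4}$$

If $\eta^*$ were outside $K(w,x)\cap Q$, we could take $B=\{\eta^*\}$. Then (6.4) would give $c\le\epsilon\sup|V|$, which is false for small $\epsilon$. Thus $Y_Q(x)\subset K(w,x)\cap Q$.

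Now let $B=\operatorname{bd}\Omega$, where $\Omega$ is bounded and open and $B$ misses $K(w,x)\cap Q$. Take $\epsilon<\operatorname{dist}(\eta^*,B)$. By (6.4), for small $t$ the linear homotopy from $V(\xi^j,t,\cdot)$ to $\eta\mapsto\eta-\eta^j$ does not vanish. The degree of $V(\xi^j,t,\cdot)$ is therefore $1_\Omega(\eta^j)=1_\Omega(\eta^*)$. By (6.3) it has this value for every $t\le t_1$. Fixing $t$ and letting $j\to\infty$, we obtain from (6.3) and uniform convergence

$$\deg(V(\bar\xi,t,\cdot),\Omega)=1_\Omega(\eta^*)\quad\text{for all small }t.\tag{6.5}$$

The left side does not involve $\eta^*$. So no such $\Omega$ contains one point of $Y_Q(x)$ and omits another.

Two points in different components of a compact set can be separated by a partition of the set into two compact parts. A small open neighborhood of one part then has boundary missing the whole set. Applied to $K(w,x)\cap Q$, this proves the first assertion. The second is (6.5) with $a=0$. ∎

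**Proposition 3.** *Suppose that for every $\epsilon>0$, condition (3.1) holds at $\xi'=\bar\xi$ with some radius. Then $Y_Q(x)\ne\emptyset$.*

**Proof.** Given $\epsilon$, let (3.1) hold at $\bar\xi$ with radius $2\rho$. Mollification gives smooth functions $\sigma_j$ converging uniformly to $\sigma$, with gradients in $Q$. In particular $\sigma_j(b)-\sigma_j(b')\le\sigma(b-b')$. Let $\xi^j$ minimize

$$f(\xi)+\sigma_j(w-G(\xi))+2\epsilon|\xi-\bar\xi|$$

over the points of $S$ within $2\rho$ of $\bar\xi$. These functions converge uniformly to one whose unique minimizer on that set is $\bar\xi$, so $\xi^j\to\bar\xi$.

Put $\eta^j=\nabla\sigma_j(w-G(\xi^j))$. Minimality shows that $(\xi^j,\eta^j)$ is a $(3\epsilon,\rho)$-pair for large $j$. Let $\eta_\epsilon$ be a cluster point of $(\eta^j)$. Every cluster point of $\eta_\epsilon$ as $\epsilon\downarrow0$ belongs to $Y_Q(x)$. ∎

**Proof of Theorem 1.** By (2.3) and Proposition 3, $Y_Q(x)\ne\emptyset$ when $Q$ contains the ball of radius $\kappa$ about $0$. Any two sets $Q$ lie in a common ball. Proposition 2 therefore gives the component $K^*(w,x)$ and property (i).

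If $\eta\in Q$ is a strong multiplier, then for every $\epsilon$ there is $\rho$ such that $(\bar\xi,\eta)$ is an $(\epsilon,\rho)$-pair. This gives (ii).

For (iii), let $Q$ be a ball about $0$ of radius $R>\kappa$ having $K^*(w,x)$ in its interior. Let (2.3) hold within distance $2\rho$ of $\bar\xi$. Suppose (3.4) fails along a sequence $(\zeta^j,w^j)\to(\bar\xi,w)$. Given $\epsilon>0$, let $\xi^j$ minimize

$$f(\xi)+R|w^j-G(\xi)|+\epsilon|\xi-\zeta^j|$$

over the points of $S$ within $2\rho$ of $\bar\xi$. As before, $\xi^j\to\bar\xi$.

For large $j$ we have $G(\xi^j)\ne w^j$, since otherwise $p(w^j)\le f(\xi^j)\le f(\zeta^j)+R|w^j-G(\zeta^j)|$. So $\sigma=R|\cdot|$ has a gradient $\eta^j$ of norm $R$ at $w^j-G(\xi^j)$, and $(\xi^j,\eta^j)$ is a $(2\epsilon,\rho)$-pair. Taking cluster points as in Proposition 3 gives an element of $Y_Q(x)$ of norm $R$. This contradicts $Y_Q(x)\subset K^*(w,x)$. ∎

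**Proof of Theorem 2.** (i) Formula (3.4) with $\xi=\bar\xi$, together with (c), shows that $p$ is finite near $w$ and continuous at $w$. If it were not Lipschitzian near $w$, there would be $w^j,\tilde w^j\to w$ with $p(\tilde w^j)-p(w^j)>j|\tilde w^j-w^j|$. The optimal points $\xi^j$ supplied by (c) would violate (3.4) with $w'=\tilde w^j$.

(ii) Calmness follows from $f\ge p\circ G$. Take $Q=\partial p(w)$. Lebourg's mean value theorem and the upper semicontinuity of $\partial p$ [4] give, for every $\epsilon'>0$,

$$p(w'')-p(w')+\sigma(w'-w'')\ge-\epsilon'|w''-w'|\quad\text{for }w',w''\text{ near }w.$$

It follows that for each $x\in X$ and $\epsilon>0$,

$$\text{(3.1) holds with one radius at all optimal }\xi'\text{ near }\bar\xi.\tag{6.6}$$

By Propositions 2 and 3, $Y_Q(x)$ is nonempty and lies in one component of $K(w,x)\cap Q$. Take this component as $C(x)$. It is contained in $K^*(w,x)$.

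Let $\eta\in\partial_Lp(w)$, so that $\eta\in Q$ and $\eta=\lim\eta^j$ with $\eta^j\in\hat\partial p(w^j)$ and $w^j\to w$. Take $\xi^j\to\bar\xi$ from (c). For fixed $j$,

$$f(\xi)-f(\xi^j)\ge p(G(\xi))-p(w^j)\ge\eta^j\cdot(G(\xi)-w^j)-o(|\xi-\xi^j|)\quad\text{on }S.$$

Given $\epsilon$, the pair $(\xi^j,\eta)$ therefore satisfies (3.2) for large $j$. By (6.6), $\eta\in Y_Q(x)$. Since $\partial p(w)=\operatorname{co}\partial_Lp(w)$, this proves (4.1).

Next we show that the graph of $Y_Q$ is closed over $X$. Let $x^i\to x$ in $X$, with corresponding points $\bar\xi^i$, and let $\eta^i\in Y_Q(x^i)$ converge to $\eta$. Given $\epsilon$, use (6.6) to choose $\rho$ such that (3.1) holds at $\bar\xi^i$ with radius $2\rho$ for all large $i$.

For each such $i$ there are $\rho_i>0$ and $(\epsilon,\rho_i)$-pairs $(\xi',\eta')$ with $|\eta'-\eta^i|\le\epsilon$ and $\xi'$ arbitrarily near $\bar\xi^i$. When $\xi'$ is near enough, the inequality at $\bar\xi^i$ transfers to $\xi'$ with an error of at most $\epsilon\rho_i$ on the range $\rho_i\le|\xi-\xi'|\le\rho$. Then $(\xi',\eta')$ is a $(2\epsilon,\rho)$-pair. Choosing one such pair with $|\xi'-\bar\xi^i|\le1/i$ for each $i$ shows that $\eta\in Y_Q(x)$.

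Finally, suppose $\bigcup_{x\in X'}C(x)$ is partitioned into nonempty relatively closed sets $Z_1,Z_2$. Each $C(x)$ lies in one of them, and this partitions $X'$ into nonempty sets $X_1,X_2$. If $x^i\in X_1$ tends to $x\in X'$, points chosen in $Y_Q(x^i)\subset Z_1$ have a cluster point in $Y_Q(x)$. That point lies in $Z_1$, so $x\in X_1$. Thus $X_1$, and likewise $X_2$, is closed in $X'$, and $X'$ is disconnected. ∎

**Proof of Theorem 3.** That (i) implies (ii) follows from (b), Theorem 2, condition (2.1) and the convexity of the set in (2.2).

Assume (ii). We construct $F=(f_0,\dots,f_m)$ as a function of $q=(v,x)\in\mathbb R^d\times\mathbb R^{m+1}$, with reference parameter $0$ and optimal solution $0$. Let $e_0=(1,0,\dots,0)$, and let $\Pi_y$ be the orthogonal projection onto the hyperplane perpendicular to $(1,y)$. For $\eta=(y,z)$ define the linear mapping

$$J_\eta q=\Pi_yx+(z\cdot v)e_0.$$

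*Step 1: computing multipliers.* Suppose $F$ is locally Lipschitzian, of class $\mathscr C^1$ away from $0$, and $F(0)=0$. Suppose the limits of its Jacobians at $0$ have convex hull $\mathcal J=\operatorname{co}\{J_\eta\mid\eta\in M'\}$, where $M'\subset M$ is compact. Clarke's gradient formula [4, Theorem 2.5.1] gives $\partial(\lambda\cdot F)(0)=\{J^{\mathsf T}\lambda\mid J\in\mathcal J\}$ for $\lambda\in\mathbb R^{m+1}$.

For a convex combination $J=\sum\alpha_lJ_{\eta^l}$ with positive weights, the equation $J^{\mathsf T}\lambda=(z,0)$ reads

$$z=\lambda_0\sum\alpha_lz^l,\qquad\sum\alpha_l\Pi_{y^l}\lambda=0.$$

The scalar product of the second equation with $\lambda$ shows that $\Pi_{y^l}\lambda=0$, that is, $\lambda=\lambda_0(1,y^l)$, for every $l$. Hence $K_0(0,0)=\{0\}$, and $K(0,0)$ is obtained from $M'$ by convexifying its sections.

*Step 2: realizing $P$.* As $C$ is compact and connected, it contains a sequence $c_0,c_1,\dots$ that clusters at each of its points and has $|c_{j+1}-c_j|\to0$. Put

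$$g(j+\tau)=c_j+(3\tau^2-2\tau^3)(c_{j+1}-c_j)\quad(0\le\tau\le1),\qquad\gamma(r)=g(\log\log(3+1/r)).$$

Then $\gamma$ takes values in $\operatorname{co}C$, and its cluster set as $r\downarrow0$ is $C$. Also $g'\to0$ at infinity, so $r\gamma'(r)\to0$ as $r\downarrow0$. Define $F(0)=0$ and

$$F(q)=J_{\gamma(|q|)}q+|x|^2e_0.$$

The Jacobian is $J_{\gamma(|q|)}+o(1)$ as $q\to0$, so Step 1 applies with $M'=C$.

If $x$ is feasible for $w=(u,v)$ and $q\ne0$, take the scalar product of $F(q)$ with $(1,y)$, where $\gamma(|q|)=(y,z)$. Since $y_1,\dots,y_s\ge0$, this gives

$$f_0(q)\ge|x|^2+\gamma(|q|)\cdot w.\tag{6.7}$$

So every feasible problem has an optimal solution, and $(\mathrm P_0)$ is tame with unique solution $0$. By (b) and Theorem 2, $p$ is Lipschitzian near $0$ and $\partial p(0)\subset\operatorname{co}C$.

For the reverse inclusion let $w=t\omega$ with $|\omega|=1$ and $t\downarrow0$. We claim that $f_0(q)\ge t\gamma(t)\cdot\omega-o(t)$, uniformly over feasible points. There are three cases.

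- If $t^2\le|q|\le t^{1/3}$, the arguments of $g$ in $\gamma(|q|)$ and $\gamma(t)$ differ by a bounded amount. Hence $\gamma(|q|)-\gamma(t)\to0$ uniformly, and (6.7) applies.
- If $|q|>t^{1/3}$, then $|x|^2\ge t^{2/3}-t^2$, and (6.7) again applies.
- If $|q|<t^2$, then $F(q)$ and $v$ are $O(t^2)$. Writing $\gamma(t)=(y,z)$, feasibility gives $\gamma(t)\cdot w\le z\cdot v-\sum y_if_i(q)=O(t^2)$.

The claim follows. The Clarke derivative therefore satisfies $p^\circ(0;\omega)\ge\max_{\eta\in C}\eta\cdot\omega$, and $\partial p(0)=P$.

*Step 3: adding the other multipliers.* Let $b^j=(0,x^j)$, where $x^j$ has length $2^{-j}$ and lies in the kernel of the projection belonging to $\gamma(2^{-j})$. Then $F(b^j)=4^{-j}e_0$. Let $(\eta^j)$ be a sequence in $M$ clustering at every point of $M$.

For radii $0<\delta_j\le2^{-j-2}$, take $\mathscr C^1$ functions $\chi_j:[0,\infty)\to[0,1]$ that equal $1$ near $0$, vanish on $[\delta_j,\infty)$, and satisfy $|t\chi_j'(t)|\le1/j$. Slowly varying functions of $\log t$ will do. Put

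$$\tilde F(q)=F(q)+\sum_{j\ge1}\chi_j(|q-b^j|)\big(J_{\eta^j}-J_{\gamma(2^{-j})}\big)(q-b^j).$$

The balls $|q-b^j|\le\delta_j$ are disjoint. On the $j$th, the Jacobian is $(1-\chi_j)J_{\gamma(2^{-j})}+\chi_jJ_{\eta^j}+o(1)$ as $j\to\infty$. Step 1 applies with $M'=M$ and gives $K(0,0)=M$ and $K_0(0,0)=\{0\}$ for the new data. The gradients at the points $b^j$ show that all elements of $M$ are limiting multipliers.

Since $p$ is continuous at $0$ and $p(0)=0<4^{-j}$, we can choose $\delta_j$ so small that on the $j$th ball

$$\phi_0>p(-\phi_1,\dots,-\phi_m,v)\quad\text{for both }\phi=F(q)\text{ and }\phi=\tilde F(q).$$

The function $p$ is nondecreasing in $u_1,\dots,u_s$. So with either set of data, a point in one of the balls has cost greater than $p(w)$ for every $w$ for which it is feasible. The modification thus changes neither $p$ nor any optimal solution set. In particular, tameness is preserved. ∎

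**Proof of Theorem 4.** Let $S'=S\times\mathbb R_+$, $\bar\zeta=(\bar\xi,0)$ and $\Phi(\xi,\alpha)=(G(\xi),f(\xi)+\alpha)$. Then $\Phi(S')\subset E$. For $h\in T\times\mathbb R_+$, put

$$\mu(\nu;h)=\liminf_{S'\ni\zeta\to\bar\zeta,\ t\downarrow0}\nu\cdot[\Phi(\zeta+th)-\Phi(\zeta)]/t.$$

This is continuous, and concave in $h$. For each unit vector $\nu\notin\Lambda$ there is $h$ with $\mu(\nu;h)>0$: take $h=(0,1)$ if the last coordinate of $\nu$ is positive, and use Proposition 1 otherwise.

Let $\nu^*$ be a limit of unit proximal normals $\nu^j$ to $E$ at points $e^j\to\bar e$. Thus, for fixed $j$,

$$\nu^j\cdot(e-e^j)\le O(|e-e^j|^2)\quad\text{for }e\in E.\tag{6.8}$$

By (c) we may assume $e^j=\Phi(\zeta^j)$ with $\zeta^j\to\bar\zeta$ in $S'$. If $\mu(\nu^*;h)>c>0$, then for large $j$ and small $t$ the point $e=\Phi(\zeta^j+th)$ has $\nu^j\cdot(e-e^j)\ge ct$ and is within $ct/2$ of $E$. This contradicts (6.8). Hence $\nu^*\in\Lambda$.

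Let $\Omega$ be an open subset of the unit sphere whose relative boundary $B$ misses $\Lambda$. As in Proposition 2, it is enough to show that $1_\Omega(\nu^*)$ is independent of $\nu^*$.

Use a partition of unity to combine pairs $(h,0)$ near the points of $B$ with the pair $(0,\nu)$ off $B$. This gives continuous fields $h(\nu)\in T\times\mathbb R_+$ and $b(\nu)\in\mathbb R^{k+1}$ on the sphere, with $b=0$ on $B$ and

$$\mu(\nu;h(\nu))+\nu\cdot b(\nu)\ge2c\quad\text{for some }c\in(0,1].$$

Let $\pi$ be the projection onto $S'$ if $D$ is convex, and the identity otherwise. Define

$$\Gamma_\zeta(t\nu)=\Phi(\pi(\zeta+th(\nu)))+tb(\nu).$$

Given $\epsilon\in(0,c/2)$, there is $t_0>0$ such that for $0\le t\le t_0$ and $\zeta\in S'$ near $\bar\zeta$,

$$\nu\cdot(\Gamma_\zeta(t\nu)-\Phi(\zeta))\ge ct\ \text{ for all }\nu,\qquad\operatorname{dist}(\Gamma_\zeta(t\nu),E)\le\epsilon t\ \text{ for }\nu\in B.\tag{6.9}$$

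Let $U=\{t\nu\mid\nu\in\Omega,\ 0<t<t_0\}$. Fix a large $j$ and put $\phi=\Gamma_{\zeta^j}-e^j$. By (6.8) and (6.9),

$$\nu^j\cdot\phi(t\nu)\le2\epsilon t\quad\text{for }\nu\in B\text{ and small }t.\tag{6.10}$$

We claim that for all small $\tau>0$,

$$\deg(\phi-\tau\nu^j,U)=1_\Omega(\nu^j)=1_\Omega(\nu^*).\tag{6.11}$$

Suppose $(1-\lambda)\phi(t\nu)+\lambda t\nu=\tau\nu^j$ for some $t\nu\in\operatorname{bd}U$ and $\lambda\in[0,1]$. Then $t>0$. Put $\theta=\nu\cdot\nu^j$. The scalar product with $\nu$ gives $ct\le\tau\theta$. So $t$ is small, $\nu\in B$, and $0<\theta<1$ because $\nu^j\notin B$. The scalar product with $\nu-\theta\nu^j$ now gives

$$0\ge(1-\lambda)(c-2\epsilon)t+\lambda(1-\theta^2)t>0,$$

which is impossible. We may therefore deform $\phi$ to the identity, and (6.11) follows. It remains to show that the degree in (6.11) does not depend on $\nu^*$.

*Suppose $D$ is convex.* Choose $0<\beta<ct_0/4$, and then $0<\beta'\le\beta$ such that $p(w')>p(w)-\beta/2$ for $|w'-w|<\beta'$. The set

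$$O=\{(w',\alpha)\mid|w'-w|<\beta',\ |\alpha-p(w)|<\beta,\ \alpha<p(w')\}$$

is path connected, because each of its points can be moved vertically within it to the level $p(w)-\beta/2$.

For $\zeta$ in a small convex neighborhood of $\bar\zeta$ in $S'$, the set $\Gamma_\zeta(\operatorname{bd}U)$ misses $O$. Indeed, points with $t=t_0$ are mapped too far from $\bar e$, by (6.9), and the other boundary points are mapped into $E$. So $\deg(\Gamma_\zeta-e,U)$ has one value for all these $\zeta$ and all $e\in O$. By (6.8), $e^j+\tau\nu^j\in O$ for large $j$ and small $\tau$. This settles the convex case.

*Suppose $\partial^0p(w)$ is pointed.* Then $N$ is pointed, so the Clarke tangent cone to $E$ at $\bar e$ has nonempty interior. By [16] there are a unit vector $g$ and $\delta\in(0,1)$ such that $e-\tau g'\in E$ whenever $e\in E$ is near $\bar e$, $|g'-g|\le\delta$ and $0\le\tau\le\delta$.

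With (6.8) this gives $\nu^j\cdot g\ge\delta$. It also gives, for some $\tau_0>0$,

$$\operatorname{dist}(e'+\tau g,E)\ge\delta\tau\qquad(0<\tau\le\tau_0)\tag{6.12}$$

at every boundary point $e'$ of $E$ near $\bar e$, since otherwise $e'$ would be interior. Take $\epsilon<c\delta/2$ in (6.9), and then take $\tau_0<ct_0$.

If $\phi(t\nu)=\tau g''$ on $\operatorname{bd}U$, with $|g''|\le1$ and $0<\tau\le\tau_0$, then $t\le\tau/c<t_0$. By (6.9) and (6.12) this is impossible for $g''=g$. By (6.10) it is impossible for $g''$ on the segment $[\nu^j,g]$ when $\tau$ is small.

We can thus move the point $\tau\nu^j$ first to $\tau g$ and then to $\tau_0g$ without changing the degree in (6.11). The exclusion for $g''=g$ also holds with $(\bar\zeta,\bar e)$ in place of $(\zeta^j,e^j)$. Letting $j\to\infty$, we find

$$1_\Omega(\nu^*)=\deg(\Gamma_{\bar\zeta}-\bar e-\tau_0g,\ U).$$

The right side is independent of $\nu^*$. ∎

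## 7. Application to directional derivatives and complementarity constraints

Let $p^+(w;\omega)$ be the upper limit of $[p(w+t\omega')-p(w)]/t$ as $t\downarrow0$ and $\omega'\to\omega$.

**Theorem 5.** (i) *If $x$ is an optimal solution at which $(\mathrm P_w)$ is calm and $K^*(w,x)$ is bounded, then for every $\omega$,*

$$p^+(w;\omega)\le\max\{\eta\cdot\omega\mid\eta\in K^*(w,x)\}.$$

(ii) *Suppose $(\mathrm P_w)$ is tame, $p$ is Lipschitzian near $w$, and $X$ is connected. Then every number in $[-p^\circ(w;-\omega),\,p^\circ(w;\omega)]$ equals $\eta\cdot\omega$ for some $x\in X$ and some $\eta\in K^*(w,x)\cap\partial p(w)$. In particular this holds for the upper and lower Dini derivatives of $p$ in the direction $\omega$.*

**Proof.** For (i), use the localization of [17, Proposition 11]: add $|x'-x|^2$ to the objective and restrict $D$ to $|x'-x|\le1$. The new problem is tame, has the unique solution $x$, and is calm there. The sets $K(w,x)$ and $Y_Q(x)$ are unchanged, since the added term is smooth with zero gradient at $x$. The new value function $\tilde p$ majorizes $p$ and agrees with it at $w$. By Theorem 2, $\tilde p$ is Lipschitzian near $w$ and $\partial\tilde p(w)\subset\operatorname{co}K^*(w,x)$. The bound follows from $p^+\le\tilde p^+\le\tilde p^\circ$.

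For (ii), the image of the connected set $\bigcup_{x\in X}C(x)$ under $\eta\mapsto\eta\cdot\omega$ is an interval. By (4.1) it is the whole image of $\partial p(w)$. ∎

Part (i) sharpens [17, (7.17)], where the maximum is over all of $K(w,x)$ and $K_0(w,x)=\{0\}$ is required.

Disconnected multiplier sets arise already from smooth data with complementarity constraints. Write each such constraint as $\min\{a(x)+v_1,\ b(x)+v_2\}+u_i=0$, with its own parameters $v_1,v_2$, and let $D$ be the whole space. When both arguments are active, (2.2) requires $(z_1,z_2)=y_i(\theta,1-\theta)$ with $0\le\theta\le1$. Up to sign and the redundant coordinate $y_i$, the set $K(w,x)$ is then the set of C-stationary multipliers [19]. The limiting multipliers are the M-stationary ones, and the strong multipliers are the strongly stationary ones.

Suppose such a problem is tame, with a unique, strongly stationary solution and a Lipschitzian value function. By Theorems 1 and 2, an M-stationary multiplier can be a limiting subgradient of $p$ only if a connected set of C-stationary multipliers joins it to the strongly stationary ones. The examples below need no parameters $v$.

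**Example 1.** Minimize $x_3$ subject to

$$2x_1+x_2-x_3+u_1\le0,\qquad -x_1-2x_2-x_3+u_2\le0,\qquad\min\{x_1,x_2\}+u_3=0.$$

At $u=0$ the problem is tame, the unique solution is $0$, and $K_0(0,0)=\{0\}$. Every multiplier has the form $y(\lambda)=(\lambda,1-\lambda,3-6\lambda)$ with $0\le\lambda\le1$. The corresponding Lagrangian is

$$(3\lambda-1)(x_1-x_2)^++(3\lambda-2)(x_2-x_1)^+.$$

It is nonnegative for $\lambda\ge2/3$. These multipliers are therefore strong, and Theorem 1(ii) identifies the principal component. The resulting estimates are as follows.

| Multipliers used | Their values of $\lambda$ | Outer estimate of $\partial p(0)$ |
|---|---|---|
| $K(0,0)$ | $[0,1/3]\cup[2/3,1]$ | $y([0,1])$ |
| Limiting multipliers | $\{1/3\}\cup[2/3,1]$ | $y([1/3,1])$ |
| $K^*(0,0)$ | $[2/3,1]$ | $y([2/3,1])$ |

The last estimate is exact, because nonnegativity of the Lagrangian gives $p(u)\ge y(\lambda)\cdot u$ for $\lambda\in[2/3,1]$. The sign test of [20] does not remove $y(1/3)$, since all three constraint functions are positive at $(t,t,-4t)$ for $t>0$.

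The last outer estimate persists if further variables are introduced and $\mathscr C^1$ terms vanishing to first order at $0$ are added to the data, provided the problem remains tame with unique solution $0$.

**Example 2.** The convex hull in (4.1) is needed even for piecewise linear data. Minimize $|x_3|+|x_4|$ subject to

$$x_1-x_3+u_1=0,\qquad x_2-x_4+u_2=0,\qquad\min\{x_1,x_2\}+u_3=0.$$

At $u=0$ the problem is tame with unique solution $0$, and $K_0(0,0)=\{0\}$. One finds

$$K(0,0)=\{y\mid|y_1|\le1,\ |y_2|\le1,\ y_1y_2\ge0,\ y_3=-y_1-y_2\}.$$

With $\omega_i=u_i-u_3$, the value function is $p(u)=\min\{\omega_1^++|\omega_2|,\ |\omega_1|+\omega_2^+\}$. Its gradient is $(-1,0,1)$ where $\omega_2<\omega_1<0$, and $(0,1,-1)$ where $\omega_1<0<\omega_2$. The midpoint of these two vectors belongs to $\partial p(0)$ but is not a multiplier. They are joined within $K(0,0)\cap\partial p(0)$ by the broken line through the origin.
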